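# Limits of Prediction and Adaptation in Time-Varying Convex Optimization without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a time-varying (TV) convex program with moving constraints can be tracked under Slater's condition alone. With sampling period $T_s$, holding the last solution gives an optimality gap $O(T_s)$. For regular problems, prediction improves this to $O(T_s^2)$ or better. We prove that in $n$ variables the best order of the time-averaged gap is $1+\gamma_n$, where $n^{-1/2-o(1)}\le\gamma_n\le Cn^{-1/3}$ for large $n$. An adaptive optimizer attains this order and stays feasible without an accurate prediction model. No optimizer with piecewise polynomial output exceeds it, even with exact knowledge of the future. Linear programs of size $O(\log^2(1/T_s))$ already force the order arbitrarily close to one. We also characterize the optimal value functions of TV convex programs: they are exactly the integrals of functions of finite $q$-variation for some $q<\infty$.

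## I. INTRODUCTION

Many control systems must follow the solution of a convex program whose data keep changing. TV optimizers do so by predicting the change. Kim and Hovakimyan [1] showed that adaptation can make up for an inaccurate prediction model. Their certificate deteriorates as the strong convexity modulus tends to zero, and they list the relaxation of strong convexity as future work.

Their navigation example has constraints whose normals turn with time. We show that, without strong convexity, such constraints can remove almost all the benefit of prediction.

**Statement of Contributions:** We assume only convexity, smoothness in time, a bounded domain and Slater's condition.

*Optimality:* The best order of the mean optimality gap in $n$ variables is $1+\gamma_n$, where, for large $n$,
$$\frac{c}{\sqrt n\,\ln^{3/2}n}\le\gamma_n\le\frac{C}{n^{1/3}}.\tag{1}$$
So prediction helps in every fixed dimension, but the gain vanishes polynomially with the dimension. The hard instances are linear programs whose coefficients are known affine functions of time.

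*Performance:* An adaptive optimizer is feasible at all times. On every instance it comes within $O(T_s^2)$ of the best piecewise affine trajectory chosen in hindsight on the same grid.

*Structure:* We determine exactly which functions of time occur as optimal values. They include Weierstrass-type functions that are nowhere twice differentiable.

**Related work:** Second and higher orders are known under strong convexity or strong regularity [2]–[4]. Prediction-correction interior-point methods handle moving constraints for strongly convex costs [5]. For merely convex costs on a fixed set, [6] obtains a gap $O(T_s^{2/3})$ with a bounded number of gradient steps per sample. Our lower bounds allow unlimited computation.

When only the cost depends, concavely, on a parameter, $O(\varepsilon^{-1/2})$ solutions give accuracy $\varepsilon$ [7]. This is order two, although exact solution paths can have exponentially many pieces [8]. For parametric constraint matrices the optimal value need not be convex or concave; [9] bounds it and [10] studies the complexity of optimizing it. To our knowledge, neither inequality in (1) nor the characterization was known.

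Several ideas are borrowed. Testing a triangular pattern against the Hilbert matrix is classical [11]. Reweighting a rank-$r$ matrix at an entropy cost near $\sqrt r$ is a theme of [12], [13]. The low-rank approximation of the greater-than matrix appears in [14]. The self-similar step of Lemma 3 uses the Heisenberg group law and is related to the vertical curves of [15]. Example 1 uses McCormick's relaxation [16].

**Notation:** Let $[m]:=\{1,\dots,m\}$. Vector norms are Euclidean. For a matrix with singular values $\sigma_i$, let $\|X\|_p:=(\sum_i\sigma_i^p)^{1/p}$. The positive constants $c,C$ are absolute, and $C_\Delta$ depends only on the constant $\Delta$ below. They may change between occurrences.

## II. PRELIMINARIES

For $t\in[0,1]$, consider
$$V(t):=\min_{v\in K}f_0(t,v)\quad\text{subject to}\quad f_i(t,v)\le0,\ \ \forall i\in\mathcal I.\tag{2}$$
The set $K$ is a compact convex subset of the unit ball of $\mathbb R^n$. The index set $\mathcal I$ may be finite or infinite.

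**Assumption 1.** There is $\Delta\ge1$ such that the following hold.

- For $i\in\{0\}\cup\mathcal I$, the function $f_i$ is convex in $v$. For $j=0,1,2$, the derivatives $\partial_t^jf_i$ and $\partial_t^j\nabla_vf_i$ are continuous and bounded in norm by $\Delta$.
- For every $t$, some $\bar v\in K$ satisfies $f_i(t,\bar v)\le-1/\Delta$ for all $i\in\mathcal I$.

Let $T_s=1/N$, $t_k=kT_s$ and $J_k=[t_k,t_{k+1}]$.

**Definition 1.** An *$(N,\nu)$-trajectory* is a map $v:[0,1]\to\mathbb R^n$ that is a polynomial of degree at most $\nu$ on each of $N$ intervals partitioning $[0,1]$. The intervals are arbitrary and jumps are allowed. If $v(t)$ is feasible for every $t$, its *mean gap* is
$$\mathcal G(v):=\int_0^1\big(f_0(t,v(t))-V(t)\big)\,dt.$$
Let $\mathcal G_N^\star$ be the infimum of $\mathcal G$ over feasible $(N,1)$-trajectories with breakpoints $t_k$. Let $\gamma_n$ be the supremum of all $\gamma$ such that $\mathcal G_N^\star=O(N^{-1-\gamma})$ for every program in $n$ variables satisfying Assumption 1.

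Euler and Runge–Kutta implementations of a TV optimizer, with polynomial interpolation and any step-size rule, produce such trajectories.

**Problem Statement:** Determine how $\gamma_n$ depends on $n$, and attain that order online with an inaccurate prediction model.

### A. Restoring feasibility

Suppose $T_s\le1/(6\Delta^2)$. The Slater point at $t_k$ then has margin $1/(2\Delta)$ throughout $J_k$, and convexity gives the following.

**(R)** Let $a,a'\ge0$ with $a+a'\le1/(2\Delta)$. Let $w:J_k\to K$ be affine, with all constraint values at most $a$. Moving $w$ toward the Slater point by the fraction $2\Delta(a+a')$ makes all constraint values at most $-a'$. It raises the cost by at most $4\Delta^2(a+a')$.

The function $V$ is Lipschitz by Lemma 2 below. So holding the minimizer at $t_k$, corrected by (R), has gap $O(T_s)$ with no prediction.

### B. Linear programs in minimax form

Our hard instances have the form
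$$U(t):=\min_{x\in X}\sup_i g_i(t,x),\qquad g_i=(a_i+ta_i')^\top x+b_i+tb_i'.\tag{3}$$
Here $X$ is a polytope in the centered ball of radius $R\ge1$, and $a_i,a_i',b_i,b_i'$ have norm at most $H$.

Put $\kappa=1/(16HR)$. Minimize $u$ over $(\tilde x,u)\in\frac1{2R}X\times[-\frac12,\frac12]$ subject to $\kappa g_i(t,2R\tilde x)\le u$. This program has value $\kappa U$ and satisfies Assumption 1 with $\Delta=4$. We call it a *normalized linear program*.

### C. Classical inequalities

We use the following facts; see [17], [18] and [19].

- *Hilbert:* for vectors $x_a,y_b$ indexed by integers, $\big|\sum_{a\ne b}x_a^\top y_b/(b-a)\big|\le\pi(\sum\|x_a\|^2)^{1/2}(\sum\|y_b\|^2)^{1/2}$.
- *Hölder:* $\|XTY\|_p\le\|X\|_2\|T\|_\ell\|Y\|_2$ if $1/p=1+1/\ell$.
- *Rotfel'd:* $\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p$ for $0<p\le1$.
- *Weyl:* the eigenvalues of a square matrix satisfy $\sum|\lambda_i|^p\le\|X\|_p^p$ for $p>0$.
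- *Johnson–Lindenstrauss:* for $m\ge2$ vectors and $0<\varepsilon<1$, some linear map into dimension at most $C\varepsilon^{-2}\ln m$ preserves their squared norms within factors $1\pm\varepsilon$.

## III. ADAPTIVE OPTIMIZATION WITHOUT STRONG CONVEXITY

### A. Algorithm and Architecture

As in [1], streaming data $d(t)$ drive the problem, and a nominal model $\dot d_{\rm nom}(t)$ of their rate is available. The model may be zero.

**Assumption 2.** We have $f_i(t,v)=\chi_i(d(t),v)$, where the known functions $\chi_i$ are convex and continuous in $v$ and $\Delta$-Lipschitz in $d$. The data are measured at $t_{-1},t_0,t_1,\dots$. The prediction error $\sigma:=\dot d-\dot d_{\rm nom}$ is $\Delta$-Lipschitz.

The optimizer consists of a piecewise constant adaptation law, a data predictor and an update law. The first two are
$$\hat\sigma_k=\frac1{T_s}\Big(d(t_k)-d(t_{k-1})-\int_{t_{k-1}}^{t_k}\dot d_{\rm nom}\Big),\qquad \hat d(t)=d(t_k)+\int_{t_k}^t(\dot d_{\rm nom}+\hat\sigma_k).$$
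On $J_k$, the update law outputs an affine map $w:J_k\to K$ that solves
$$\min_w\int_{J_k}\chi_0(\hat d(t),w(t))\,dt\quad\text{s.t.}\quad\chi_i(\hat d(t),w(t))\le-\Delta^2T_s^2,\ \ \forall i\in\mathcal I,\ t\in J_k.\tag{4}$$
This is a convex program in $2n$ unknowns. It combines extrapolation, as in [3], with affine robust solutions, as in [9]. The scheme is elementary, and the work lies in determining its accuracy.

### B. Performance and Optimality Analysis

**Theorem 1.**

(i) Under Assumption 1, if $n\ge2$ and $T_s\le1/(6\Delta^2)$, then
$$\mathcal G_N^\star\le C_\Delta\,n\,T_s^{\,1+c/(\sqrt n\ln^{3/2}n)}.$$

(ii) For every sufficiently large $n$, there is a normalized linear program in $n$ variables, with infinitely many constraints, that has the following property. For each $\nu$ there is $c'>0$ such that, for all $N$, every $(N,\nu)$-trajectory satisfies
$$\int_0^1|f_0(t,v(t))-V(t)|\,dt\ge c'N^{-1-Cn^{-1/3}}.$$

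(iii) For every $\varepsilon>0$ and $\nu$ there are $c',C'>0$ with the following property. For every $N\ge2$ there is a normalized linear program, with at most $C'\ln^2N$ variables and constraints, on which every feasible $(N,\nu)$-trajectory has $\mathcal G(v)\ge c'N^{-1-\varepsilon}$.

*Proof.* See Appendix B. ∎

Parts (i) and (ii) give (1). The next result shows that adaptation recovers whatever exact prediction can gain.

**Corollary 1.** Under Assumptions 1 and 2, with $T_s\le1/(6\Delta^2)$, the output $v$ of (4) is well defined and feasible at all times. Moreover,
$$\mathcal G(v)\le\mathcal G_N^\star+10\Delta^4T_s^2.$$
In particular, it satisfies the bound of Theorem 1(i), and $\mathcal G(v)=O(T_s^{1+\gamma})$ for every $\gamma<\min(\gamma_n,1)$.

*Proof.* See Appendix C. ∎

A function $D$ on $[0,1]$ has *finite $q$-variation* if $\sum_k|D(s_{k+1})-D(s_k)|^q$ is bounded over all finite increasing sequences $(s_k)$.

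**Theorem 2.** For $V:[0,1]\to\mathbb R$, the following are equivalent.

(a) $V$ is the optimal value of a program satisfying Assumption 1 for some $n$ and $\Delta$.

(b) $V(t)=V(0)+\int_0^tD$, where $D$ has finite $q$-variation for some $q\in[1,\infty)$.

Given (a), one can take $q=2n+7$. Given (b), one can take a semi-infinite linear program with $n\le Cq^3$ and coefficients affine in $t$.

*Proof.* See Appendix D. ∎

**Remark 1.** In Theorem 1(ii) the cost is a coordinate of $v$. The bound therefore also holds for the mean distance to the solution set, even for infeasible trajectories.

**Remark 2.** Adding $m_f\|v\|^2/2$ to the cost changes every gap by at most $m_f/2$. So Theorem 1(iii) persists, with half the constant, for the modulus $m_f=c'N^{-1-\varepsilon}$. Hence any dimension-free guarantee $\mathcal G\le C_\Delta m_f^{-\beta}T_s^2$ for strongly convex problems requires $\beta\ge1$.

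## IV. EXAMPLES

The two examples are the hard instances behind the theorems. Both have the form (3).

### A. Example 1: A small program that reads the digits of time

Fix integers $b\ge2$ and $k\ge1$, and put $B=2b$. An index $j=(l,z)\in[k]\times[b-1]$ has level $l$, weight $w_j=2B^{-l}$ and threshold $\theta_j=(2z-\frac12)B^{-l}$. Write $i\prec j$ if $i$ has a lower level than $j$.

The variables are $x_j\in[0,1]$ and, for $i\prec j$, relaxed products $x_{ij}$ with
$$\max(0,x_i+x_j-1)\le x_{ij}\le\min(x_i,x_j).\tag{5}$$
Put
$$r_j=t-\theta_j-\sum_{i\prec j}w_ix_i,\qquad y_j=(t-\theta_j)x_j-\sum_{i\prec j}w_ix_{ij}.$$
The functions in (3) are
$$0,\qquad r_j-y_j,\qquad-y_j,\qquad t-\sum_jw_jx_j-\tfrac12B^{-k}.\tag{6}$$

**Results:** For $a\in\{0,\dots,b-1\}^k$, let $I_a=\sum_l2a_lB^{-l}+[0,B^{-k}]$. These are $b^k$ disjoint subintervals of $[0,1]$. With $\Lambda=10+2\ln b$, Appendix B shows that
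$$U=0\ \text{ on the left half of }I_a,\qquad U\ge\tfrac12\big(B(1+2\Lambda)\big)^{-k}\ \text{ at its right endpoint}.\tag{7}$$

### B. Example 2: A program with a prescribed optimal value

Let $V$, $D$ and $q$ be as in Theorem 2(b). Let $Q(t)$ be the supremum of $\sum|D(s_{k+1})-D(s_k)|^q$ over increasing sequences in $[0,t]$. Put
$$\tau(t)=\frac{Q(t)}{1+Q(1)},\qquad A=(1+Q(1))^{1/q}.$$
Then $\tau$ is nondecreasing, and $|D(t)-D(s)|\le A|\tau(t)-\tau(s)|^{1/q}$.

Lemma 3 with $L=\lceil8q\rceil$ gives bounded families of points $x_\tau$ and affine functions $\psi_\tau$ in dimension at most $Cq^3$. They satisfy
$$(t-s)\,\psi_{\tau(s)}(x_{\tau(t)})\ge\tfrac14|t-s|\,|\tau(t)-\tau(s)|^{1/q}.$$
Let $X$ be a cube containing all $x_\tau$. For $s\in[0,1]$, put
$$g_s(t,x)=V(s)+(t-s)\big(D(s)-4A\psi_{\tau(s)}(x)\big).$$

**Results:** We have $U=V$. Indeed, $g_t(t,x)=V(t)$ for every $x$, so $U\ge V$. Conversely,
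$$V(s)+(t-s)D(s)-V(t)\le A|t-s|\,|\tau(t)-\tau(s)|^{1/q}.$$
Thus $g_s(t,x_{\tau(t)})\le V(t)$ for every $s$, so $U\le V$.

## V. CONCLUSIONS

Without strong convexity, adaptation still recovers the accuracy of exact prediction. That accuracy is of order only $1+n^{-\Theta(1)}$, because moving constraints can make the derivative of the optimal value extremely rough.

The exponents $1/2$ and $1/3$ in (1) do not meet, and closing this gap remains open. The optimizer (4) solves a convex program per sample, may jump at sampling instants, and treats the data as independent of the decision. Cheaper updates and feedback through a physical plant are not covered here.

## APPENDIX

### A. Lemmas for Theorems 1 and 2

**Lemma 1.** Let $r\ge3$ and $0<\delta\le1$. Let $M$ be an $m\times m$ matrix of rank at most $r$ with entries in $[-1,1]$. Suppose $M_{ab}\ge0$ for $a<b$, $M_{ab}\le0$ for $a>b$, and $M_{aa}\ge\delta$. Then
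$$m\le(r/\delta)^P,\qquad P=C\sqrt r\,\ln^{3/2}r.$$

*Proof.* Put $\ell=\ln r$, $p=\ell/(\ell+1)\in[\frac12,1)$ and $j=\lceil C_*\sqrt{r\ell}\rceil$, where $C_*$ is a large absolute constant. For nonempty $A\subset[m]$, let $\Gamma(A)$ be the infimum of $\|T\|_\ell$ over all factorizations
$$M_{ab}=x_a^\top Ty_b,\qquad\|x_a\|,\|y_b\|\le1\qquad(a,b\in A).$$

The diagonal gives $\Gamma(A)\ge\delta$. For an upper bound, choose a column basis of $M$ of maximal volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. This gives a factorization with $T=rI$ of size at most $r$, so $\Gamma([m])\le r^{1+1/\ell}=er$.

*Claim.* If $|A|\ge2^j$, some $A'\subset A$ has $|A'|\ge e^{-3j}|A|$ and $\Gamma(A')\le(1-\frac1{10\ell})\Gamma(A)$.

The claim can be applied $\lfloor\ln m/(3j)\rfloor$ times in succession. That number is therefore at most $10\ell\ln(er/\delta)$, which proves the lemma.

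To prove the claim, fix a factorization on $A$ and put $g=\|T\|_\ell$. There are finitely many subsets, so it suffices to obtain $\Gamma(A')\le(1-\frac1{10\ell})g$.

*Step 1: two ordered blocks with a small mean.* Discard at most half of $A$ and relabel the rest, in order, as $[m']$, where $m'\ge2^j$ is a power of two. Hilbert's inequality gives
$$\sum_{a\ne b}\frac{M_{ab}}{b-a}\le\pi gm',$$
and every term is nonnegative.

For each $l\in[j]$ there are $2^{l-1}$ pairs $B<B'$ of sibling dyadic blocks of length $m'2^{-l}$. The rectangles $B\times B'$ are disjoint. One on which $M$ has mean $s$ contributes at least $|B|s/2$ to the sum. So each level contributes at least $m'/4$ times the smallest mean. Hence some pair has mean at most $4\pi g/j$. Fix this pair, and note that $|B|=|B'|\ge2^{-j-1}|A|$.

*Step 2: reweighting.* Put $\rho=4\pi g/j^2$. Choose probability vectors $\alpha$ on $B$ and $\beta$ on $B'$ that minimize
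$$\alpha^\top M\beta+\rho\sum_a\alpha_a\ln(|B|\alpha_a)+\rho\sum_b\beta_b\ln(|B|\beta_b).$$
The three terms are nonnegative, and the minimum is at most $\rho j$.

Put $R_a=\sum_bM_{ab}\beta_b\ge0$. Minimality in $\alpha$ gives $\alpha_a=e^{-R_a/\rho}/(Z|B|)$, where $-\rho\ln Z$ is the sum of the first two terms. Therefore
$$0<\alpha_a\le e^{\,j-R_a/\rho}/|B|.\tag{8}$$
Since $\max(y,0)^2\le e^y$, (8) gives $\sum_a\alpha_a\max(R_a/\rho-j,0)^2\le1$. Thus $(\sum_a\alpha_aR_a^2)^{1/2}\le2j\rho$. The same statements hold for $\beta$ and the column means.

Write $M^{\alpha\beta}$ for the matrix with entries $\sqrt{\alpha_a}M_{ab}\sqrt{\beta_b}$, and likewise for other pairs of weights. Let $\xi\perp\sqrt\alpha$ and $\eta\perp\sqrt\beta$ be unit vectors. Perturb $\alpha_a$ by $\varepsilon\sqrt{\alpha_a}\xi_a$ and $\beta_b$ by $\pm\varepsilon\sqrt{\beta_b}\eta_b$. The second-order condition at $\varepsilon=0$ gives $|\xi^\top M^{\alpha\beta}\eta|\le\rho$.

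So the compression of $M^{\alpha\beta}$ to these two hyperplanes has rank at most $r$ and operator norm at most $\rho$. The remainder is a sum of two matrices of rank at most one. Each has norm at most $2j\rho$, by the bounds on the row and column means. Rotfel'd's inequality gives
$$\|M^{\alpha\beta}\|_p^p\le r\rho^p+2(2j\rho)^p\le\Big(\frac{4\pi e\,g}{C_*^2\ell}\Big)^p+2\Big(\frac{8\pi g}{C_*\ell}\Big)^p\le\frac{g^p}{10\ell}.\tag{9}$$
Here we used $r^{1/p}=er$, $p\ge\frac12$ and $\ell^{-p}\le2/\ell$, and took $C_*$ large.

*Step 3: one diagonal block is smaller.* Hölder's inequality, applied to the fixed factorization, gives
$$\left\|\begin{pmatrix}M^{\alpha\alpha}&M^{\alpha\beta}\\M^{\beta\alpha}&M^{\beta\beta}\end{pmatrix}\right\|_p\le2g.$$
Delete the upper right block. Multiply the result by a block-diagonal orthogonal matrix that makes both diagonal blocks positive semidefinite. The eigenvalues are then the singular values of $M^{\alpha\alpha}$ and $M^{\beta\beta}$. By the inequalities of Weyl and Rotfel'd and by (9),
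$$\|M^{\alpha\alpha}\|_p^p+\|M^{\beta\beta}\|_p^p\le(2g)^p+\frac{g^p}{10\ell}.$$
We have $2^{p-1}\le1-\frac1{4\ell}$. Hence one of the two blocks, say the first, satisfies $\|M^{\alpha\alpha}\|_p\le(1-\frac1{5\ell})g$.

*Step 4: passing to a subset.* Take a singular value decomposition $M^{\alpha\alpha}=\sum_i\sigma_i\xi_i\eta_i^\top$ with $\sigma_i>0$, and put $w_i=\sigma_i^p/\sum_k\sigma_k^p$. Define
$$x_a'=\big(\sqrt{w_i/\alpha_a}\,\xi_i(a)\big)_i,\qquad y_a'=\big(\sqrt{w_i/\alpha_a}\,\eta_i(a)\big)_i,\qquad T'=\operatorname{diag}(\sigma_i/w_i).$$
Then $M_{ab}=x_a'^\top T'y_b'$ on $B\times B$ and $\|T'\|_\ell=\|M^{\alpha\alpha}\|_p$. Both $\|x_a'\|^2$ and $\|y_a'\|^2$ have $\alpha$-mean one.

Put $\varepsilon=1/(20\ell)$. By Markov's inequality, the set where $\|x_a'\|^2+\|y_a'\|^2\le2+2\varepsilon$ has mass at least $\varepsilon/(1+\varepsilon)$. Split it into at most $(1+2\varepsilon)/\varepsilon$ classes, on each of which $\|x_a'\|^2$ varies by at most $2\varepsilon$.

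Some class $A'$ has mass at least $\varepsilon^2/2$. On it, $\max\|x_a'\|^2+\max\|y_a'\|^2\le2+4\varepsilon$. Rescaling the vectors gives
$$\Gamma(A')\le(1+2\varepsilon)\|T'\|_\ell\le\Big(1-\frac1{10\ell}\Big)g.$$
Finally, (8) gives $|A'|\ge\frac12\varepsilon^2e^{-j}|B|\ge e^{-3j}|A|$ for large $C_*$. ∎

For $\mu\in[0,1]$, let $V_\mu$ be the value of (2) with cost $f_0+\mu\|v\|^2$. Thus $V\le V_\mu\le V+\mu$.

**Lemma 2.** Under Assumption 1, there is $C_0$ depending only on $\Delta$ with the following property. For every $\mu$ and $s$ there are a minimizer $v_s$ and an affine function $\phi_s$, whose constant term and gradient are bounded by $C_0$, such that for all $s,t$,
$$V_\mu(t)\ge V_\mu(s)+(t-s)\phi_s(v_t)+\mu\|v_t-v_s\|^2-C_0(t-s)^2.\tag{10}$$

*Proof.* Fix $s$, and first let $\mathcal I$ be finite. Slater's condition gives multipliers $\lambda_i\ge0$ with $\sum\lambda_i\le\Delta(2\Delta+1)$. Put $\mathcal L=f_0+\sum\lambda_if_i$ and
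$$F(t,v)=\mathcal L(t,v_s)+\nabla_v\mathcal L(t,v_s)^\top(v-v_s),\qquad\phi_s=\partial_tF(s,\cdot).$$
If $v$ is feasible at time $t$, convexity and Taylor's formula give
$$f_0(t,v)\ge F(t,v)\ge F(s,v)+(t-s)\phi_s(v)-C_0(t-s)^2.$$
Complementary slackness and first-order optimality give $F(s,v)\ge f_0(s,v_s)-2\mu v_s^\top(v-v_s)$. Hence
$$f_0(t,v)+\mu\|v\|^2\ge f_0(s,v_s)+\mu\|v_s\|^2+(t-s)\phi_s(v)+\mu\|v-v_s\|^2-C_0(t-s)^2.$$

For infinite $\mathcal I$, take a cluster point of the bounded net $(v_s,\phi_s)$ indexed by the finite subsets of $\mathcal I$. The limit $v_s$ is feasible, and the last inequality persists. The case $t=s$ shows that $v_s$ is optimal. In either case, taking $v=v_t$ gives (10). ∎

**Lemma 3.** Let $L\in\mathbb N$. In dimension at most $CL^3$ there are bounded families of points $x_\tau$ and affine functions $\psi_\tau$, $\tau\in[0,1)$, such that $\psi_\tau(x_\tau)=0$ and
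$$\operatorname{sign}(\tau'-\tau)\,\psi_\tau(x_{\tau'})\ge\tfrac14|\tau'-\tau|^{8/L}.$$

*Proof.* Identify $a,b\in\{0,\dots,2^L-1\}$ with their $L$-bit expansions. Take orthonormal vectors $e_w$ indexed by binary strings, and put
$$P_a=\sum_{l=1}^L(1-2a_l)\,e_{a_1\dots a_{l-1}(1-a_l)},\qquad X_b=\sum_{l=1}^Le_{b_1\dots b_l}.$$
Both have squared norm $L$. Only the first differing bit contributes to their product, so $P_a^\top X_b=\operatorname{sign}(b-a)$.

Apply the Johnson–Lindenstrauss lemma to the vectors $P_a\pm X_b$ with $\varepsilon=1/(8L)$. By polarization, the images $\eta_a$ of $P_a$ and $\xi_b$ of $X_b$, in dimension at most $CL^3$, satisfy
$$|\eta_a^\top\xi_b-\operatorname{sign}(b-a)|\le\tfrac18.$$

Let $\rho=1/16$, and let $\tau_0,\tau_1,\dots$ be the standard base-$2^L$ digits of $\tau$. Define the uniformly bounded sums
$$\xi(\tau)=\sum_l\rho^l\xi_{\tau_l},\qquad\eta(\tau)=\sum_l\rho^l\eta_{\tau_l},\qquad y(\tau)=\sum_{l<k}\rho^{l+k}\eta_{\tau_l}^\top\xi_{\tau_k}.$$
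Put $x_\tau=(\xi(\tau),y(\tau))$ and $\psi_\tau(\xi,y)=\eta(\tau)^\top(\xi-\xi(\tau))-y+y(\tau)$. Expanding gives
$$\psi_\tau(x_{\tau'})=\sum_{l\ge k}\rho^{l+k}\eta_{\tau_l}^\top(\xi_{\tau_k'}-\xi_{\tau_k})+\sum_{l<k}\rho^{l+k}(\eta_{\tau_l}-\eta_{\tau_l'})^\top\xi_{\tau_k'}.$$

Let $i$ be the first position where the digits differ. Terms with $\min(l,k)<i$ vanish. The term $l=k=i$ has the sign of $\tau'-\tau$ and size at least $\frac34\rho^{2i}$. The other terms have total size at most
$$\tfrac94\big((1-\rho)^{-2}-1\big)\rho^{2i}<\tfrac12\rho^{2i}.$$
Finally, $\rho^{2i}=(2^{-Li})^{8/L}\ge|\tau'-\tau|^{8/L}$. ∎

### B. Proof of Theorem 1

**Part (i).** Write $h=T_s$ and $r=2n+4$, and let $P$ be as in Lemma 1. Put $E=h^{1/(P+1)}$ and apply Lemma 2 with $\mu=hE^{1/3}$. The kernel
$$\Omega(s,t)=\phi_t(v_s)-\phi_s(v_t)+2C_0(t-s)$$
is skew-symmetric and has rank at most $r$. It is bounded by some $C_1$ depending only on $\Delta$. Adding (10) to its version with $s$ and $t$ exchanged gives
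$$(t-s)\,\Omega(s,t)\ge2\mu\|v_t-v_s\|^2.\tag{11}$$

Let $W_k$ and $d_k$ be the suprema of $\Omega(s,t)$ and $\|v_t-v_s\|$ over $s<t$ in $J_k$. In each window with $W_k>C_1\delta$, choose $s_k<s_k'$ with $\Omega(s_k,s_k')>C_1\delta$. By (11), the matrix $\Omega(s_a,s_b')/C_1$ satisfies the hypotheses of Lemma 1. So there are at most $(r/\delta)^P$ such windows, and none if $\delta>1$.

Take $\delta=rE$. Using (11) and the Cauchy–Schwarz inequality for the second bound, we get
$$h\sum_kW_k\le C_1(r+1)E,\qquad h\sum_kd_k\le\Big(\frac h{2\mu}\,h\sum_kW_k\Big)^{1/2}\le C_\Delta\sqrt r\,E^{1/3}.\tag{12}$$

Fix $J_k=[s,s']$. For $t=s+\theta h$, put $w(t)=(1-\theta)v_s+\theta v_{s'}$. For $i\in\{0\}\cup\mathcal I$, convexity and Taylor's formula give
$$f_i(t,w(t))\le(1-\theta)f_i(s,v_s)+\theta f_i(s',v_{s'})+\Delta h(d_k+h).\tag{13}$$
Indeed, the first-order terms combine to $\theta(1-\theta)h\,(\partial_tf_i(t,v_s)-\partial_tf_i(t,v_{s'}))$.

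Next, average (10) from the two endpoints with weights $1-\theta$ and $\theta$:
$$V_\mu(t)\ge(1-\theta)V_\mu(s)+\theta V_\mu(s')-\theta(1-\theta)h\big(\phi_{s'}(v_t)-\phi_s(v_t)\big)-C_0h^2.$$
Here $\phi_{s'}(v_t)-\phi_s(v_t)\le W_k+2C_0d_k$.

By (13), the constraint values of $w$ are at most $\Delta h(d_k+h)\le1/(2\Delta)$. Apply (R). The resulting affine piece is feasible, and its gap at each $t\in J_k$ is at most $\mu+C_\Delta h(W_k+d_k+h)$. Integrating and using (12) gives $\mathcal G_N^\star\le C_\Delta\,r\,hE^{1/3}$, which is the stated bound.

**Part (ii).** For $\gamma\in(0,1)$, let
$$V(t)=\sum_{j\ge0}2^{-j(1+\gamma)}\cos(2^jt).$$
Its derivative is $\gamma$-Hölder, so it has finite $(1/\gamma)$-variation. Example 2 realizes a positive multiple of $V$ with at most $C\gamma^{-3}$ variables. For large $n$ we can thus take $\gamma=Cn^{-1/3}$, adding idle variables if needed. The cost is a coordinate, so it remains to bound how well piecewise polynomials approximate $V$.

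Let $u$ be a polynomial of degree at most $\nu$ on an interval $J\subset[0,1]$ of positive length. Put $m=\max(8,\nu+1)$. Choose $h=\pi2^{-k}$ with $(m+1)h\le|J|<2(m+1)h$.

The $m$-th forward difference with step $h$ annihilates $u$ and all terms with $j>k$. It maps the term $j=k$ to a function of absolute value $S|\cos(2^kt)|$, where $S=2^m2^{-k(1+\gamma)}$. Since $\sin(\pi2^{-i-1})\le2^{-i/2}$, the terms $j=k-i$ with $i\ge1$ contribute at most
$$S\sum_{i\ge1}4^i\sin^m(\pi2^{-i-1})\le S/3.$$

Integrate the absolute value of the difference over the initial subinterval of $J$ of length $h$. This gives
$$2^m\int_J|V-u|\ge Sh\Big(\frac2\pi-\frac13\Big).$$
Hence $\int_J|V-u|\ge c_\nu|J|^{2+\gamma}$ for some $c_\nu>0$. For a partition into $N$ intervals, convexity gives $\sum|J|^{2+\gamma}\ge N^{-1-\gamma}$.

**Part (iii).** We first prove (7). Fix $a$ and $t\in I_a$. Put $x^*_{(l,z)}=1$ if $z\le a_l$ and $0$ otherwise, and put $x_{ij}^*=x_i^*x_j^*$. The corresponding residuals satisfy
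$$B^lr^*_{(l,z)}\in\big[2(a_l-z)+\tfrac12,\ 2(a_l-z)+\tfrac32\big].$$
So $r_j^*>0$ if $x_j^*=1$, and $r_j^*<0$ if $x_j^*=0$. Summing over one level gives
$$\sum_j\frac{w_j}{|r_j^*|}\le4\sum_{i=0}^{b-2}\frac1{2i+1/2}\le\Lambda.$$
At this point $y_j=x_j^*r_j^*$. So all functions in (6) are nonpositive there when $t$ is in the left half of $I_a$. This proves the first claim of (7).

Now let $t$ be the right endpoint. Take any point of the polytope, and let $u\ge0$ be the maximum in (6). Let $S_l$ be the sum of $w_j|x_j-x_j^*|$ over levels at most $l$, with $S_0=0$.

Since $x_i^*\in\{0,1\}$, (5) implies $|x_{ij}-x_i^*x_j|\le|x_i-x_i^*|$. So for $j$ of level $l$,
$$|r_j-r_j^*|\le S_{l-1},\qquad|y_j-x_jr_j^*|\le S_{l-1}.$$
Use $r_j-y_j\le u$ if $x_j^*=1$, and $-y_j\le u$ if $x_j^*=0$. In both cases
$$|x_j-x_j^*|\,|r_j^*|\le u+2S_{l-1}.$$
Summing over the level gives $u+2S_l\le(1+2\Lambda)(u+2S_{l-1})$. The last function in (6) then gives $\frac12B^{-k}\le u+S_k\le(1+2\Lambda)^ku$. This proves (7).

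Take the least $k$ with $b^k\ge2N$. The program has $O(b^2k^2)$ variables and constraints, and its normalization factor satisfies $\kappa\ge c/(bk)^2$.

For any feasible $(N,\nu)$-trajectory, at least $b^k/2$ of the intervals $I_a$ contain no breakpoint. On each of these the cost is a polynomial $u\ge\kappa U\ge0$, and on the left half it equals the gap. By equivalence of norms on polynomials of degree at most $\nu$, its integral over the left half is at least $c_\nu B^{-k}$ times its value at the right endpoint. Hence (7) gives
$$\mathcal G(v)\ge\frac{c_\nu\kappa}4\,b^{-k(1+\eta)},\qquad\eta=\log_b(4+8\Lambda).$$
Choose $b$ so large that $\eta\le\varepsilon/2$. Since $b^k\le2bN$ and $k=O(\ln N)$, the claim follows. ∎

### C. Proof of Corollary 1

The estimate $\hat\sigma_k$ is the mean of $\sigma$ over the preceding window. So $\|\sigma(t)-\hat\sigma_k\|\le\Delta(t-t_k+T_s/2)$ on $J_k$, and $\|\hat d-d\|\le\Delta T_s^2$. Every predicted cost or constraint value is therefore within $\epsilon:=\Delta^2T_s^2$ of the true one. In particular, each $w$ admissible in (4) is feasible.

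Let $w^\circ$ be any feasible affine piece on $J_k$; the constant Slater point is one. Apply (R) with $a=0$ and $a'=2\epsilon$. The result is admissible in (4), so (4) has a minimizer by compactness. The true mean cost of that minimizer on $J_k$ exceeds that of $w^\circ$ by at most $8\Delta^2\epsilon+2\epsilon\le10\Delta^4T_s^2$. Averaging over the windows completes the proof. ∎

### D. Proof of Theorem 2

Example 2, normalized and with its cost multiplied by $1/\kappa$, shows that (b) implies (a).

Assume (a), and apply Lemma 2 with $\mu=0$. Put $D(t)=\phi_t(v_t)$. For $s<t$, (10) bounds the slope $m(s,t)=(V(t)-V(s))/(t-s)$ by
$$\phi_s(v_t)-C_0(t-s)\le m(s,t)\le\phi_t(v_s)+C_0(t-s).\tag{14}$$
In particular, $V$ is Lipschitz.

We first show that $V'=D$ almost everywhere. Suppose that $t<1$ admits no sequence $s\downarrow t$ with $v_s\to v_t$. Then there are a rational open ball $O\ni v_t$ and a rational $t'>t$ with $v_s\notin O$ for all $s\in(t,t')$. The pair $(O,t')$ determines $t$, so there are countably many such $t$. The same holds from the left. At every other point of differentiability, (14) gives $V'(t)\ge D(t)$ from the right and $V'(t)\le D(t)$ from the left.

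To bound the variation of $D$, assign to each interval $[s,t]$ the signature
$$\big(s,\ t,\ v_s,\ v_t,\ D(s),\ D(t),\ \phi_s(v_t),\ \phi_t(v_s)\big)\in\mathbb R^{2n+6}.$$
Its norm is at most $C_\Delta$. Suppose that $s<t<s'<t'$ and that the signatures of $[s,t]$ and $[s',t']$ are within distance $\varepsilon$. Then $t'-s\le2\varepsilon$. Write $\approx$ for equality up to $C_\Delta\varepsilon$.

By (14), $m(s,s')\approx D(s)$ and $m(t,t')\approx D(t)$. Put $A=\phi_s(v_t)$ and $B=\phi_t(v_s)$. Up to errors $C_\Delta\varepsilon$, (14) also gives
$$A\le m(s,t)\le B,\qquad B\le m(t,s')\le A,\qquad A\le m(s',t')\le B.$$
All three slopes are therefore $\approx A$. Both $m(s,s')$ and $m(t,t')$ are convex combinations of them, so $D(s)\approx D(t)$.

Consequently, disjoint intervals with $|D(t)-D(s)|>\delta$ have signatures at mutual distance at least $\delta/C_\Delta$. By a volume comparison, there are at most $(C_\Delta/\delta)^{2n+6}$ of them when $\delta\le1$.

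The intervals of any partition split into two disjoint families, and $D$ is bounded. Summing over $\delta=2^{-j}$ therefore bounds $\sum_k|D(s_{k+1})-D(s_k)|^{2n+7}$ independently of the partition. This proves (b). ∎
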